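# Memory Resilient and Delay-Blind Dynamic State-Feedback Control of Uncertain LTI/LPV Systems with Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain-scheduled $\mathcal H_\infty$ state-feedback is considered for polytopic LPV systems whose state delay satisfies $\dot h\le\mu<1$ and is known up to an error $\delta$. The memory resilient LMIs of Briat, Sename and Lafay certify a performance level which deteriorates as $\delta$ grows. By adding a filter to the controller, we obtain an LMI which contains theirs, once their scalings are taken constant and their mismatch bound is corrected. Under a structural assumption on the control channel, feasibility of the new LMI does not depend on $\delta$. The level certified for an exactly known delay is then guaranteed by a finite-dimensional controller which uses neither the delay nor a delayed state. Without polytopic uncertainty, it suffices that the performance output contain no delayed state. Without the assumption, a loss of performance can be unavoidable, but stabilizability is never lost: a plant which is uniformly exponentially stabilizable when the delay and the uncertainty are known can be stabilized, with finite $\mathcal L_2$ gain, by a switching controller which knows neither.

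## 1. Introduction

State delays arise in models of transport, machining and networked processes, and a delayed term in the feedback is a natural way to compensate for them [1]. When the plant also depends on measured parameters, gain-scheduled controllers are usually computed from Lyapunov-Krasovskii functionals and LMIs [2, 3]. Exact-memory controllers, which reproduce the delay of the plant, can certify much better performance than memoryless ones. However, the delay is rarely measured accurately.

Briat, Sename and Lafay [4] addressed this difficulty with $\delta$-memory resilient controllers, whose delay may differ from the true one by $\delta$. Their main result [4, Theorem 4.2] is an LMI condition for such controllers. On their benchmark, the certified gain rises from about 4.17 to 13.06 as $\delta$ covers its range. Later work treats a delay varying around a constant value by memoryless feedback [5], a measured delay by dynamic integral quadratic constraints (IQCs) [6], and an unknown delay by partial integral equations and small gain [7]. To our knowledge, it has not been shown that the exact-memory level can be kept when the delay measurement is removed.

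The present paper proves the following results.

- Theorem 4.1, the main result, gives a synthesis LMI for the whole plant class of [4]. Under Assumption 2.1, its feasibility is independent of $\delta$, and every level certified in [4] is guaranteed without any information on the delay.
- Theorem 4.2 gives the same conclusion, up to an arbitrarily small margin, for arbitrary functionals. It needs Assumption 2.1 and a multiplier which does not involve the delay or the uncertainty.
- Theorem 4.3 needs neither Assumption 2.1 nor a certificate. It shows that knowledge of the delay is never necessary for uniform exponential stabilization with a finite gain. Its controller is nonlinear, and it does not preserve the value of the gain.

The main idea is to realize the slack variable of the LMI as a signal inside the controller. Several ingredients are borrowed. The functional is that of [4], and the slack variable comes from the descriptor method [8], whose link with singular perturbations appears in [9]. Obtaining convexity by writing the state and the input as filtered versions of one signal is in the spirit of [10]. Performance recovery by fast filters is familiar from high-gain observers [11].

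The closest antecedent in purpose is Blanchini's theorem [12] that measuring an arbitrarily varying parameter does not help in stabilizing a convex delay-free system by state feedback. Theorem 4.3 uses switching among finitely many models as in [13]. Unknown constant or slowly varying input delays are treated in [14, 15].

We write $M^{\mathcal S}=M+M^T$, $|v|_M^2=v^TMv$ and $\partial_\nu P=\sum_j\nu_j\,\partial P/\partial\rho_j$. The symbol $\star$ marks symmetric blocks. For a signal $f$ and a delay $g$, we set $f_g(t)=f(t-g(t))$. The letter $c$ denotes constants independent of time and of the trajectories.

Section 2 states the problem and Section 3 gives the analysis result. The controllers are designed in Section 4, and Section 5 contains examples.

## 2. Definitions and Objectives

As in [4], the plant is
$$
\begin{aligned}
\dot x&=Ax+A_hx_h+Bu+Ew,\\
z&=Cx+C_hx_h+Du+Fw,
\end{aligned}\qquad x=\phi\ \text{ on }[-h_M,0],\tag{1}
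$$
with $x\in\mathbb R^n$. Each matrix has the form $A=\sum_{i=1}^N\lambda_iA_i(\rho)$, with $A_i$ continuous on a compact set $U_\rho$. The vector $\lambda$ is constant, unknown, and belongs to the unit simplex $\Lambda$.

The measured parameter $\rho$ is absolutely continuous and takes values in $U_\rho$. Its derivative lies in a box with vertex set $U_\nu$. We put $\rho(t)=\rho(0)$ for $t<0$. The delay belongs to
$$
\mathscr H=\{h:\mathbb R_+\to[0,h_M]\ \text{locally absolutely continuous},\ \dot h\le\mu\},\qquad 0\le\mu<1 .
$$
The controller receives an arbitrary function $d:\mathbb R_+\to[0,h_M]$ such that $|d-h|\le\delta$, where $0\le\delta\le h_M$. The control laws of [4] are
$$
u=K_0(\rho)x+K_h(\rho)x_d .\tag{2}
$$
We use the same measurements, but add a state $\xi\in\mathbb R^k$:
$$
\begin{aligned}
p&=\varepsilon^{-1}\big(x-X(\rho)\xi\big),\\
\dot\xi&=A_f(\rho)\xi+B_f(\rho)p,\\
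u&=Y_0(\rho)\xi+Y_h(\rho)\xi_{\hat d}+Y_1(\rho)p .
\end{aligned}\tag{3}
$$
Here $\varepsilon>0$, all matrices are continuous, and $X$ is continuously differentiable. The implemented delay is the output of a one-sided rate limiter,
$$
\hat d(t)=\inf_{0\le s\le t}\{d(s)+\mu(t-s)\}.
$$
The initial histories of $x$ and $\xi$ belong to $H^1(-h_M,0)$, and $\iota^2$ denotes the sum of their squared norms. The first line of (3) also defines $p$ on $[-h_M,0]$.

**Definition 2.1.** A controller is *delay-blind* if it does not use $d$.

When $Y_h=0$, controller (3) is delay-blind and finite-dimensional.

**Problem 2.1.** Given $\delta$ and $\gamma$, find a controller such that, for all admissible $(\lambda,\rho,h,d)$:

1. for $w=0$, the closed-loop state is bounded by $c\iota$ and tends to zero;
2. for $\iota=0$ and $0\ne w\in\mathcal L_2$, one has $\|z\|_{\mathcal L_2}<\gamma\|w\|_{\mathcal L_2}$.

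The next assumption is used only where it is explicitly invoked.

**Assumption 2.1.** One of the following holds on $\Lambda\times U_\rho$:

- (a) $C_h=0$, and $B,C,D,F,EF^T$ do not depend on $\lambda$;
- (b) $D^TC_h=0$, $D^TF=0$, and $B,D^TC,D^TD$ do not depend on $\lambda$.

The matrices $A$ and $A_h$ are unrestricted, and no matching condition is imposed. For $N=1$, case (a) reduces to $C_h=0$.

## 3. A Control Oriented Dissipativity Result

We first bound the effect of the mismatch. Define
$$
\kappa^2=\delta\,\min\Big\{\frac{\delta}{1-\mu},\,h_M\Big\}.
$$

**Proposition 3.1.** *One has $0\le\hat d\le h_M$ and $|\hat d-h|\le\delta$. For every constant $S\succeq0$, every $\xi\in H^1_{\rm loc}$ and every $t\ge0$,*
$$
\int_0^t|\xi_h-\xi_{\hat d}|_S^2\le\kappa^2\int_{-h_M}^t|\dot\xi|_S^2 .
$$

*Proof.* Clearly $0\le\hat d\le d\le h+\delta$. For $s\le t$,
$$
d(s)+\mu(t-s)\ge h(s)-\delta+\mu(t-s)\ge h(t)-\delta ,
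$$
so $\hat d\ge h-\delta$.

Both $\hat d(t)-\mu t$ and $h(t)-\mu t$ are nonincreasing. Hence $a(t)=t-\max\{h(t),\hat d(t)\}$ satisfies $a(t')-a(t)\ge(1-\mu)(t'-t)$ for $t'\ge t$.

Let $I(t)$ be the interval with endpoints $t-h(t)$ and $t-\hat d(t)$. It lies in $[a(t),a(t)+\delta]\cap[t-h_M,t]$. Thus, for each $s$, the set $\{t:s\in I(t)\}$ has measure at most $\min\{\delta/(1-\mu),h_M\}$. The Cauchy-Schwarz inequality gives $|\xi_h-\xi_{\hat d}|_S^2\le\delta\int_{I(t)}|\dot\xi|_S^2$, and Fubini's theorem concludes. $\square$

For free vectors $p,x,x_h,y,u,w,\zeta$, introduce the quadratic form
$$
\begin{aligned}
\mathcal W(u)={}&2p^T(Ax+A_hx_h+Bu+Ew-y)\\
&+2\zeta^T(Cx+C_hx_h+Du+Fw)-\gamma|w|^2-\gamma|\zeta|^2 .
\end{aligned}
$$
Along the closed loop (1), (3), take $y=\frac{d}{dt}(X\xi)$ and $\zeta=z/\gamma$. Since $\dot x-y=\varepsilon\dot p$,
$$
\mathcal W(u)=\varepsilon\frac{d}{dt}|p|^2+\gamma^{-1}|z|^2-\gamma|w|^2 .\tag{4}
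$$
Because of this identity, the functional can be evaluated on $\xi$ instead of $x$.

Let $\mathcal W_i$ be $\mathcal W$ at the $i$-th vertex. Regard $(p,\xi,\xi_h,\xi_d,p_h,w,\zeta)$ as free vectors, let $\rho_h\in U_\rho$, and substitute
$$
\begin{gathered}
f=A_f\xi+B_fp,\qquad y=Xf+(\partial_\nu X)\xi,\qquad u=Y_0\xi+Y_h\xi_d+Y_1p,\\
x=X\xi+\varepsilon p,\qquad x_h=X(\rho_h)\xi_h+\varepsilon p_h .
\end{gathered}
$$
An omitted argument is always $\rho$. Define $\Phi_i=\mathcal L_i+\mathcal M_i+\mathcal W_i(u)$, where
$$
\begin{aligned}
\mathcal L_i={}&2\xi^TP_if+\xi^T(\partial_\nu P_i)\xi+|\xi|_{Q_i}^2-(1-\mu)|\xi_h|_{Q_i}^2\\
&+h_M^2|f|_{R_i}^2-|\xi-\xi_h|_{R_i}^2+|p|_{Z_i}^2-(1-\mu)|p_h|_{Z_i}^2,\\
\mathcal M_i={}&\kappa^2|f|_{S_i}^2-|\xi_h-\xi_d|_{S_i}^2 .
\end{aligned}
$$

**Theorem 3.1.** *Suppose that there are continuously differentiable $P_i(\rho)\succ0$ and constant $Q_i,R_i,S_i,Z_i\succ0$ such that $\Phi_i$ is negative definite for all $(\rho,\rho_h,\nu)\in U_\rho^2\times U_\nu$ and all $i$. Then controller (3) solves Problem 2.1.*

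*Proof.* Symbols without index denote averages with weights $\lambda_i$. The forms are linear in the indexed matrices and affine in $\nu$. By compactness, there is $\eta>0$ such that $\Phi\le-\eta|\omega|^2$ for all $\lambda$ and all $\nu$ in the box, where $\omega$ stacks the free vectors. Put
$$
V=\xi^TP\xi+\varepsilon|p|^2+\int_{t-h(t)}^t\big(|\xi|_Q^2+|p|_Z^2\big)+h_M\int_{-h_M}^0\int_{t+\theta}^t|\dot\xi(s)|_R^2\,ds\,d\theta .
$$
Evaluate the forms along the closed loop, with $\xi_d=\xi_{\hat d}$, $\nu=\dot\rho$, $\rho_h=\rho(t-h(t))$ and $\zeta=z/\gamma$. Jensen's inequality, the bound $\dot h\le\mu$ and (4) give
$$
\dot V+\gamma^{-1}|z|^2-\gamma|w|^2\le\mathcal L+\mathcal W(u)\le-\eta|\omega|^2-\mathcal M .
$$
Proposition 3.1 gives $\int_0^t\mathcal M\ge-c\iota^2$. Therefore
$$
V(t)+\int_0^t\big(\gamma^{-1}|z|^2-\gamma|w|^2+\eta|\omega|^2\big)\le c\iota^2 .
$$
For $\iota=0$, this is the gain bound, which is strict because $\omega$ contains $w$. For $w=0$, the signals $\xi$ and $p$ are bounded by $c\iota$, and $\omega\in\mathcal L_2$. Then $x,\dot x,\xi,\dot\xi\in\mathcal L_2$, so $x$ and $\xi$ tend to zero. $\square$

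**Remark 3.1.** Suppose that $\Phi_i$, with $\varepsilon=0$ and $Z_i=0$, is negative definite in the variables other than $p_h$. Choose first $Z_i=sI$ with $s>0$ small, and then $\varepsilon>0$ small. By compactness, $\Phi_i$ becomes negative definite in all its variables.

## 4. Stabilization by Dynamic State-Feedback

### 4.1. Robust Stabilization using Memory Resilient and Delay-Blind Controllers

The following observation explains why the delayed state need not be fed back. When $\|F\|<\gamma$, set $\psi(u)=\max_{w,\zeta}\mathcal W(u)$ and
$$
\begin{gathered}
\Gamma=(\gamma I-\gamma^{-1}FF^T)^{-1},\qquad H=D^T\Gamma D,\\
\bar B=B+\gamma^{-1}EF^T\Gamma D,\qquad \bar C=D^T\Gamma C .
\end{gathered}
$$

**Proposition 4.1.** *Under Assumption 2.1, the matrices $H,\bar B,\bar C$ do not depend on $\lambda$. Let $\beta>0$, or $\beta=0$ if $H\succ0$. Then*
$$
u^*=-(H+\beta I)^{-1}(\bar B^Tp+\bar Cx)\tag{5}
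$$
*satisfies $\psi(u^*)\le\psi(u^\circ)+\beta|u^\circ|^2$ for every $u^\circ$, $x_h$, $y$ and $\lambda$.*

*Proof.* With $r=Cx+C_hx_h+Du$, maximization gives
$$
\psi(u)=2p^T(Ax+A_hx_h+Bu-y)+
\begin{bmatrix}E^Tp\\ r\end{bmatrix}^T
\begin{bmatrix}\gamma I&-F^T\\-F&\gamma I\end{bmatrix}^{-1}
\begin{bmatrix}E^Tp\\ r\end{bmatrix}.
$$
The second block row of the inverse is $[\gamma^{-1}\Gamma F\ \ \Gamma]$. Hence
$$
\psi(u)=\psi(0)+2u^T\big(\bar B^Tp+\bar Cx+D^T\Gamma C_hx_h\big)+u^THu .
$$
In case (a), $D^T\Gamma C_h=0$ and the independence of $\lambda$ are immediate. In case (b), they follow from $F^TD=0$, which gives $\Gamma D=\gamma^{-1}D$. Thus $u^*$ minimizes $\psi(u)+\beta|u|^2$. $\square$

We can now state the main result.

**Theorem 4.1.** *Fix the filter matrices $A_f,B_f$. Suppose that there exist continuously differentiable functions $X$ and $P_i\succ0$, continuous functions $Y_0,Y_h,Y_1$, constant matrices $Q_i,R_i,S_i,Z_i\succ0$ and scalars $\varepsilon,\gamma>0$ such that*
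$$
\begin{bmatrix}
\Omega_{1i}&\Omega_{2i}&A_{hi}X(\rho_h)&B_iY_h&\varepsilon A_{hi}&E_i&(D_iY_1+\varepsilon C_i)^T\\
\star&\Omega_{3i}&R_i&0&0&0&(C_iX+D_iY_0)^T\\
\star&\star&\Omega_{4i}&S_i&0&0&(C_{hi}X(\rho_h))^T\\
\star&\star&\star&-S_i&0&0&(D_iY_h)^T\\
\star&\star&\star&\star&-(1-\mu)Z_i&0&\varepsilon C_{hi}^T\\
\star&\star&\star&\star&\star&-\gamma I&F_i^T\\
\star&\star&\star&\star&\star&\star&-\gamma I
\end{bmatrix}\prec0\tag{6}
$$
*for all $(\rho,\rho_h,\nu)\in U_\rho^2\times U_\nu$ and all $i$, where $\bar R_i=h_M^2R_i+\kappa^2S_i$ and*
$$
\begin{aligned}
\Omega_{1i}&=(B_iY_1+\varepsilon A_i-XB_f)^{\mathcal S}+B_f^T\bar R_iB_f+Z_i,\\
\Omega_{2i}&=B_f^TP_i+A_iX+B_iY_0-XA_f-\partial_\nu X+B_f^T\bar R_iA_f,\\
\Omega_{3i}&=\partial_\nu P_i+(P_iA_f)^{\mathcal S}+Q_i-R_i+A_f^T\bar R_iA_f,\\
\Omega_{4i}&=-(1-\mu)Q_i-R_i-S_i .
\end{aligned}
$$
*Then controller (3) solves Problem 2.1. Moreover:*

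*(i) Take $k=n$, $A_f=-I$ and $B_f=I$. If the exact-memory LMIs of [4, Theorem 4.1] are feasible at level $\gamma$, then so is (6) for $\delta=0$. If, for some $\delta>0$, the LMIs of [4, Theorem 4.2] are feasible at level $\gamma$ with constant scalings and with $\sqrt7\delta/2$ replaced by any $\bar\kappa\ge\kappa$, then so is (6) for that $\delta$.*

*(ii) Under Assumption 2.1, if (6) is feasible for one value of $\delta$, it is feasible for every $\delta\in[0,h_M]$ with $Y_h=0$ and the same filter, $X$, $\varepsilon$ and $\gamma$. The control law can be taken to be (5), with $\beta$ small.*

*(iii) Under Assumption 2.1, every level certified by Theorem 4.1 or Theorem 4.2 of [4], for any $\delta$ and any scalings, is guaranteed by a delay-blind controller of order $n$.*

*Proof.* See Appendix A. $\square$

**Remark 4.1.** The LMIs of [4] are understood as derived in its proofs. In particular, a factor $X$ is restored next to $C_{hi}$ in the fourth row of its Theorem 4.2.

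The constant $\sqrt7\delta/2$ of [4] is at least $\kappa$ when $\mu\le3/7$ or $\delta\ge4h_M/7$, so (i) then applies with that constant. It comes from [16], where the nominal delay is constant. Example 3 shows that it makes [4, Theorem 4.2] incorrect for $\mu>3/7$ and small $\delta$. We take constant scalings because a time-varying scaling does not commute with the mismatch operator.

**Remark 4.2.** Unlike the corresponding matrix in [4], $X$ may depend on $\rho$. If it is constant, $\rho_h$ disappears from (6). The LMI is also linear in $\varepsilon$, so $\varepsilon$ can be maximized for a prescribed $\gamma$. This is useful because the direct gain from $x$ to $u$ is $Y_1/\varepsilon$.

### 4.2. Delay-Blind Controllers from Arbitrary Functionals

Part (ii) does not depend on the particular functional. In the next statement, $\psi$, $H$, $\bar B$ and $\bar C$ are computed at a level $\gamma_0$.

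**Theorem 4.2.** *Let Assumption 2.1 hold, with $\|F\|<\gamma_0$ on $\Lambda\times U_\rho$. Fix $A_f,B_f$, a constant $X$ and a class $\mathscr H_0\subset\mathscr H$. Suppose that there are $\eta,c>0$ with the following property. For every admissible $(\lambda,\rho)$, every $h\in\mathscr H_0$, every locally square-integrable $p$ and every solution of $\dot\xi=A_f\xi+B_fp$, there is an input $u^\circ$ such that*
$$
\int_0^t\Big(\psi(u^\circ)+\eta\big(|\xi|^2+|p|^2+|u^\circ|^2\big)\Big)\le c\|\xi\|^2_{H^1(-h_M,0)}\qquad(t\ge0),\tag{7}
$$
*where $\psi$ is evaluated at $(x,x_h,y)=(X\xi,X\xi_h,X\dot\xi)$. Then, for every $\gamma>\gamma_0$ and all sufficiently small $\varepsilon$, the delay-blind controller (3) with*
$$
u=-(H+\eta I)^{-1}(\bar B^Tp+\bar CX\xi)
$$
*solves Problem 2.1 for $h\in\mathscr H_0$.*

*Proof.* Apply (7) to the closed-loop signals $p$ and $\xi$. The form $\mathcal W(u)$ in (4) equals the same form at level $\gamma_0$, evaluated at $(X\xi,X\xi_h)$ instead of $(x,x_h)$, plus
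$$
2\varepsilon p^T(Ap+A_hp_h)+2\varepsilon\zeta^T(Cp+C_hp_h)-(\gamma-\gamma_0)(|w|^2+|\zeta|^2).
$$
By Proposition 4.1 and Young's inequality, for $\varepsilon\le1$,
$$
\mathcal W(u)\le\psi(u^\circ)+\eta|u^\circ|^2+c\varepsilon(|p|^2+|p_h|^2)-(\gamma-\gamma_0)|w|^2 ,
$$
with $c$ independent of $\varepsilon$. Also $\int_0^t|p_h|^2\le(1-\mu)^{-1}\int_{-h_M}^t|p|^2$. For small $\varepsilon$, (4) and (7) therefore give
$$
\varepsilon|p(t)|^2+\int_0^t\Big(\gamma^{-1}|z|^2-\gamma_0|w|^2+\frac\eta2\big(|\xi|^2+|p|^2\big)\Big)\le c_\varepsilon\iota^2 .
$$
This proves the gain bound. For $w=0$, it bounds the $\mathcal L_2$ norms of $\xi$ and $p$, hence those of $x,\dot x,\dot\xi$, by a multiple of $\iota$. Stability follows. $\square$

**Remark 4.3.** Suppose that an exact-memory law $u^\circ$ has been validated by the descriptor method. This means that $\mathcal L+\mathcal W(u^\circ)$ is uniformly negative definite, where $\mathcal L$ bounds the derivative of a nonnegative quadratic functional along arbitrary functions $\chi$. Assume that the multiplier is $p=X_0(\rho)\chi+X_1(\rho)\dot\chi$, with $X_1$ invertible. Integration then gives (7), with
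$$
X=I,\qquad A_f=-X_1^{-1}X_0,\qquad B_f=X_1^{-1}.
$$
The functional may depend on $\lambda$ and $h$, and may be bounded by Wirtinger or reciprocally convex inequalities [17, 18]. Only the multiplier must be free of $\lambda$ and $h$.

The IQC certificates of [6] also fit when their scalings are constant and their filters are driven by $x$ alone. Stack $\chi$ and the filter state in $\xi$, let $P$ be the Lyapunov matrix, and take $X=[I\ \ 0]$ and $p=XP\xi+\beta\dot\chi$ with $\beta>0$ small. The added term satisfies $2\beta\dot\chi^T(g-\dot\chi)\le\beta(|g|^2-|\dot\chi|^2)$ for every vector $g$, so it is absorbed by strictness. This gives (7) for zero initial history, which is all that the gain bound uses.

### 4.3. Robust Stabilization without a Certificate

We finally drop Assumption 2.1. An *informed strategy* assigns a measurable input to each $(\phi,\lambda,\rho,h)$. Its values on $[0,t]$ may depend on $\rho$ and $h$ only through their restrictions to $[0,t]$. Exact-memory controllers are examples, even when their gains depend on $\lambda$.

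**Theorem 4.3.** *For any plant (1), the following are equivalent.*

*(a) There are an informed strategy and constants $c_0,a>0$ such that, for $w=0$ and all admissible data,*
$$
|x(t)|+|u(t)|\le c_0e^{-at}\|\phi\|_\infty .
$$

*(b) There is a causal controller, measuring only $x$ and $\rho$, which gives a bound of the same form for $w=0$ and satisfies $\|z\|_{\mathcal L_2}\le c(\|\phi\|_\infty+\|w\|_{\mathcal L_2})$ for all admissible data.*

*Proof.* See Appendix B. $\square$

Under (a), the largest possible uncertainty radius $\delta=h_M$ is thus always attainable with some finite gain. The proof uses the one-sided nature of the constraint $\dot h\le\mu$: the largest delay compatible with past observations never has to be revised.

## 5. Examples

In Examples 1 to 3, the filter is $A_f=-I$, $B_f=I$.

### 5.1. Example 1: The Benchmark (Large Delay)

The benchmark of [4] has $N=1$, $C_h=0$, $F=0$, $D^TC=0$ and $D^TD=0.01$. Assumption 2.1 therefore holds. For $h_M=10$ and $\mu=0.9$, the levels are as follows.

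| Controller | Delay information | Certified $\gamma$ |
|---|---|---|
| Exact memory [4] | exact | 4.1641 |
| Memoryless [4] | none | 12.8799 |
| Memory resilient [4], $\delta=10$ | none | 13.0604 |
| Theorem 4.1, every $\delta$ | none | 4.1641 |

The last row follows from the first by Theorem 4.1. With the matrix $X$ of the exact-memory solution and a small $\varepsilon$, the controller is
$$
\dot\xi=-\xi+p,\qquad p=\varepsilon^{-1}(x-X\xi),\qquad u=-100\gamma B(\rho)^Tp .
$$
The figures are those of [4], where the LMIs are checked on a parameter grid. They have not been recomputed, and the last row relies on the validity of the first.

### 5.2. Example 2: Comparison with All Static Laws

Let $\dot x=-x_h+u+w$, $z=(x,u)^T$ and $\delta=h_M=\pi/4$. With $d\equiv0$ and $h\equiv\pi/4$, any law (2) becomes $u=-Kx$. At the frequency $2$, the squared gain is $(1+K^2)/|K+j|^2=1$. Hence no law (2) achieves $\gamma<1$, however it is analysed.

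Now take $\gamma=0.86$, $X=\gamma$, $Y_1=-\gamma$, $Y_0=Y_h=0$, $P=1.02\gamma$ and $R=1.6\gamma$. First set $\varepsilon=Q=S=Z=0$. With $s=x+y$ and $e=x-x_h$,
$$
\gamma\max_\zeta\Phi=2.04xy+1.6(h_M^2y^2-e^2)+2s(e+w)-3s^2+x^2-\gamma^2w^2 .
$$
Since $3-1/1.6-\gamma^{-2}>1.02$ and $1.6h_M^2<0.99$, the maximum over $(e,w)$ is at most $-0.02x^2-0.03y^2$. Small positive $Q,S$ and Remark 3.1 make (6) feasible. A first-order delay-blind controller thus achieves $\gamma=0.86$.

### 5.3. Example 3: An Unavoidable Loss (Delayed Output)

Let $\dot x=-x+w$ and $z=x_h+u$, which violates Assumption 2.1. Take
$$
P=X=-Y_h=1/\theta,\qquad Y_0=Y_1=0,\qquad S=\sigma/\theta^2 .
$$
For $\varepsilon=Q=R=Z=0$ and $e=X(\xi_h-\xi_d)$,
$$
\max_\zeta\Phi=\theta(w^2-x^2-y^2)-\theta(w-x-y)^2+\kappa^2\sigma y^2-(\sigma-\gamma^{-1})e^2-\gamma w^2 .\tag{8}
$$
Even without its second term, this is negative definite in $(x,y,e,w)$ when $\sigma>1/\gamma$ and $\kappa^2\sigma<\theta<\gamma$. Small positive $Q,R$ and Remark 3.1 show that (6) is feasible for every $\gamma>\kappa$.

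Conversely, consider any controller measuring $x$ and $d$. Let $d$ take values in $[h_M/4,3h_M/4]$, with slope $\mu$ on an interval $J\subset(h_M,\infty)$ and slope zero elsewhere. Choose a smooth $x\neq0$ supported in the interior of $\{t-d(t):t\in J\}$, and put $w=\dot x+x$.

For small $\delta$, both delays $h_\pm=d\pm\delta$ are admissible. They give the same measurements, hence the same input. As $\delta\to0$,
$$
\max_\pm\|z_\pm\|_{\mathcal L_2}\ge\tfrac12\|z_+-z_-\|_{\mathcal L_2}=(1+o(1))\frac{\delta}{\sqrt{1-\mu}}\|\dot x\|_{\mathcal L_2}.
$$
Here $\|w\|_{\mathcal L_2}^2=\|x\|_{\mathcal L_2}^2+\|\dot x\|_{\mathcal L_2}^2$, and $\|x\|_{\mathcal L_2}/\|\dot x\|_{\mathcal L_2}$ can be made arbitrarily small. The optimal gain over all causal controllers is therefore $(1+o(1))\delta/\sqrt{1-\mu}$. Theorem 4.1 is asymptotically exact on this plant, and Assumption 2.1 cannot simply be deleted from (ii).

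With the same choices, eliminating the auxiliary rows of [4, Theorem 4.2] gives (8) without its second term and with $\kappa$ replaced by $\sqrt7\delta/2$. That theorem thus certifies every $\gamma>\sqrt7\delta/2$, which contradicts the lower bound when $\mu>3/7$ and $\delta$ is small.

### 5.4. Example 4: An Unstable Plant

Let $\dot x_1=x_1+x_2(t-h)+w$ and $\dot x_2=u$, with $\delta\ge1$. For $d\equiv0$ and constant $h$, a law (2) gives the characteristic equation
$$
(s-1)(s+k_2)+k_1e^{-sh}=0 .
$$
Stability at $h=0$ requires $k_1>k_2>1$. There is then $\omega>0$ with $|(j\omega-1)(j\omega+k_2)|=k_1$, and $j\omega$ is a root for $h=(\arctan\omega-\arctan(\omega/k_2))/\omega\in(0,1)$. No law (2) is robustly stabilizing.

An informed strategy can repeat the following steps with period $\tau_0=2+3h_M$. Steer $x_2$ to zero in unit time and hold it there until $t_1=1+h_M$. Then impose
$$
x_2(t)=-e^{h(t_1)}x_1(t_1)\,b(t-t_1),
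$$
where $b$ is smooth, supported in $[0,1]$, and $\int e^{-s}b(s)\,ds=1$.

For constant $h$, the state vanishes on the last $h_M$ time units of the period. Since $b$ is Lipschitz, one period multiplies the supremum norm of the history by at most $c\operatorname{Var}(h)$ in general, with $c$ depending only on $h_M$. Over $l$ periods, the variation of $h$ is at most $h_M+2\mu l\tau_0$. By the arithmetic-geometric mean inequality, the total factor is at most $(ch_M/l+2c\mu\tau_0)^l$.

Thus, for every $h_M$ and all sufficiently small $\mu$, Theorem 4.3 provides a delay-blind stabilizing controller with finite gain.

## 6. Conclusion

A filter in the controller turns the slack variable of the synthesis LMI into a measured signal. Under Assumption 2.1, the certified performance then no longer depends on the accuracy of the delay measurement. Without that assumption, the delay and the uncertainty still need not be known for uniform exponential stabilization with finite gain.

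The levels preserved in Theorems 4.1 and 4.2 are certified levels. Whether the true optimal gain is also independent of $\delta$ under Assumption 2.1 is left open. As in [4], the state is measured without noise, and a small $\varepsilon$ would amplify such noise. Theorem 4.3 is an existence result and makes no claim of computational efficiency.

## Appendix A. Proof of Theorem 4.1

Expanding $\Phi_i$ in the order $(p,\xi,\xi_h,\xi_d,p_h,w,\zeta)$ gives the matrix in (6). The first assertion therefore follows from Theorem 3.1.

*(i)* Keep the matrices $X,P_i,Q_i,R_i,Y_0,Y_h$ of [4], and take $Y_1=0$, so that $f=p-\xi$. Denote the scalings of [4] by $\bar S_i$. Evaluate the quadratic form of the nine-block matrix in [4, Theorem 4.2] at
$$
\big(p,\ \xi,\ \xi_d,\ (\xi_h-\xi_d)/\bar\kappa,\ w,\ \zeta,\ \xi,\ f,\ h_Mf\big).
$$
The terms coming from the slack matrix, the Lyapunov matrix and the last three blocks combine as follows:
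$$
\begin{aligned}
-2p^TXp+2p^TX\xi&=-2p^TXf,\\
2p^TP_i\xi-2\xi^TP_i\xi&=2\xi^TP_if,\\
2(p-\xi)^T(\bar S_i+h_M^2R_i)f-f^T(\bar S_i+h_M^2R_i)f&=|f|^2_{\bar S_i}+h_M^2|f|^2_{R_i}.
\end{aligned}
$$
The third and fourth blocks recombine into the terms in $\xi_h$ and $\xi_d$. The result is $\Phi_i$ with $\varepsilon=0$, $Z_i=0$, $S_i=\bar S_i/\bar\kappa^2$ and $\bar\kappa$ in place of $\kappa$. It is negative definite, and remains so when $\bar\kappa$ is lowered to $\kappa$ in $\mathcal M_i$. Remark 3.1 concludes.

For [4, Theorem 4.1], evaluate its form at $(p,\xi,\xi_h,w,\zeta,\xi,h_Mf)$. This gives $\Phi_i$ on the subspace $\xi_d=\xi_h$, with $\kappa=\varepsilon=0$ and $Z_i=0$. For $S_i=sI$ with $s$ large, a Schur complement and compactness extend negativity to all $\xi_d$. Remark 3.1 applies again.

*(ii)* Restrict a feasible $\Phi_i$ to $\xi_d=\xi_h$ and discard the nonnegative term $\mathcal M_i$. Then $\mathcal L_i+\mathcal W_i(u^\circ)$ is negative definite, where $u^\circ=Y_0\xi+Y_h\xi_h+Y_1p$. In particular, $\|F_i\|<\gamma$.

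By compactness, $\mathcal L_i+\psi_i(u^\circ)+\beta|u^\circ|^2$ is negative definite in $(p,\xi,\xi_h,p_h)$ for small $\beta$. Proposition 4.1 shows that $\mathcal L_i+\psi_i(u^*)$ is negative definite too. The form $\mathcal W_i$ is strictly concave in $(w,\zeta)$, so $\mathcal L_i+\mathcal W_i(u^*)$ is negative definite in $(p,\xi,\xi_h,p_h,w,\zeta)$.

Since $x=X\xi+\varepsilon p$, the law $u^*$ has the form (3), with gains common to all vertices:
$$
Y_0=-(H+\beta I)^{-1}\bar CX,\qquad Y_1=-(H+\beta I)^{-1}(\bar B^T+\varepsilon\bar C),\qquad Y_h=0 .
$$
Finally, add $\mathcal M_i$ with $S_i=sI$. As $\kappa\le h_M$, one small $s>0$ makes $\Phi_i$ negative definite for every $\delta$.

*(iii)* Deleting the fourth and eighth block rows and columns from the LMI of [4, Theorem 4.2] leaves that of [4, Theorem 4.1]. Apply (i) with $\delta=0$, and then (ii). $\square$

## Appendix B. Proof of Theorem 4.3

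A controller as in (b) defines an informed strategy, so only (a) $\Rightarrow$ (b) needs proof. Let $x_{[t]}$ denote the history of $x$ on $[t-h_M,t]$. Fix $\tau\ge h_M$ such that the informed strategy gives $\|x_{[\tau]}\|_\infty\le\frac14\|\phi\|_\infty$.

The design parameters are a step $\theta$ dividing $\tau$, a tolerance $\beta>0$ and a finite, cyclically ordered set $\Lambda_0\subset\Lambda$. They are chosen below.

**The controller.** Time is divided into epochs, each with a candidate $\tilde\lambda\in\Lambda_0$. Tildes on matrices denote evaluation at $\tilde\lambda$. Shift time so that the current epoch starts at $0$. Put $r=\|x_{[0]}\|_\infty$ and $I_j=[j\theta,(j+1)\theta]$, and apply $u=0$ on $I_0$.

If $r=0$, end the epoch at time $\theta$ and keep the candidate. Otherwise put $\bar h_0=h_M$. At the end of $I_j$, define the residual
$$
\mathcal E_j(g)=x((j+1)\theta)-x(j\theta)-\int_{I_j}\big(\tilde Ax+\tilde A_hx_g+\tilde Bu\big).
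$$
Let $\mathcal G_j$ be the set of absolutely continuous $g:I_j\to[0,h_M]$ such that
$$
\dot g\le\mu,\qquad g(j\theta)\le\bar h_j,\qquad|\mathcal E_j(g)|<\beta\theta r .
$$

- If $\mathcal G_j$ is empty, *reject* the candidate and start a new epoch with the next one.
- Otherwise set $\bar h_{j+1}=\sup_{g\in\mathcal G_j}g((j+1)\theta)$. Extend an estimate $\tilde h$ over $I_j$ by an admissible delay which joins $\bar h_j$ to $\bar h_{j+1}$ and satisfies $|\mathcal E_j(\tilde h)|<2\beta\theta r$.

In the second case, simulate the informed strategy with data $(x_{[0]},\tilde\lambda,\rho,\tilde h)$ and $w=0$ up to the present time. This gives $(\tilde x,\tilde u)$, and causality makes successive simulations consistent. Apply $u(t)=\tilde u(t-\theta)$ on $I_{j+1}$. An epoch which reaches time $\tau$ without rejection is *complete*. It ends there, and the candidate is kept.

**Step 1: the extension exists.** Write $I_j=[t_0,t_1]$. Take $g_l\in\mathcal G_j$ with $g_l(t_1)\to\bar h_{j+1}$, and define
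$$
\tilde g_l(s)=\max\{g_l(s),\ \bar h_{j+1}-\mu(t_1-s),\ \bar h_j-l(s-t_0)\}.
$$
This function takes values in $[0,h_M]$ and has derivative at most $\mu$. Since $\bar h_{j+1}\le\bar h_j+\mu\theta$, it has the required end values for large $l$. For $s\ge t_0+h_M/l$,
$$
0\le\tilde g_l(s)-g_l(s)\le\bar h_{j+1}-g_l(t_1).
$$
Uniform continuity of $x$ gives $\mathcal E_j(\tilde g_l)-\mathcal E_j(g_l)\to0$. Thus $\tilde g_l$ is suitable for large $l$.

**Step 2: a bound on every epoch.** Let $\omega$ be the $\mathcal L_2$ norm of $w$ over the epoch, and let $r^+$ be the history norm at its end. We have $|u|\le c_0r$. Gronwall's inequality gives, throughout the epoch and its initial history,
$$
|x|\le c_1(r+\omega).\tag{9}
$$
The constant $c_1\ge1$ does not depend on $\theta$, $\beta$ or $\Lambda_0$.

**Step 3: complete epochs contract.** For $t\le\tau$, write
$$
x(t)=x(0)+\int_0^t\big(\tilde Ax+\tilde A_hx_{\tilde h}+\tilde B\tilde u\big)+\varrho(t).
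$$
The remainder $\varrho$ has three parts. The residuals of the finished steps contribute at most $2\beta\tau r$. By (9), the unfinished step contributes at most $c\theta r+c\omega$. The time shift in the input contributes
$$
\Big|\int_0^t\tilde B(u-\tilde u)\Big|\le c_0r\Big(\theta\max\|B\|+\tau\sup_s\|\tilde B(s+\theta)-\tilde B(s)\|\Big).
$$
The last bracket tends to zero with $\theta$, uniformly, because $B$ is uniformly continuous and $\dot\rho$ is bounded.

The simulated state $\tilde x$ satisfies the same integral equation with $\varrho=0$ and the same history. Hence $\sup|x-\tilde x|\le c\sup|\varrho|$. Since $\|\tilde x_{[\tau]}\|_\infty\le r/4$, we can fix $\beta$ and $\theta$ so small that every complete epoch satisfies
$$
r^+\le r/2+c\omega .
$$

**Step 4: a good candidate is rejected only by a significant disturbance.** Choose $\Lambda_0$ so dense that the true $\lambda$ always has a neighbour $\lambda^*\in\Lambda_0$ for which, uniformly in $\rho$,
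$$
c_1\big(\|A-A^*\|+\|A_h-A_h^*\|\big)+c_0\|B-B^*\|\le\beta/2 .
$$
In an epoch with candidate $\lambda^*$, the true delay satisfies
$$
|\mathcal E_j(h)|\le\tfrac12\beta\theta(r+\omega)+c\sqrt\theta\,\omega .
$$
There is thus $c_2$ such that $r>c_2\omega$ implies $|\mathcal E_j(h)|<\beta\theta r$ at every step.

Now $h(0)\le\bar h_0$. If $h(j\theta)\le\bar h_j$, then $h\in\mathcal G_j$, and the definition of $\bar h_{j+1}$ gives $h((j+1)\theta)\le\bar h_{j+1}$. By induction, no rejection occurs. Rejection of $\lambda^*$ therefore implies $r\le c_2\omega$, and so $r^+\le c\omega$ by (9).

**Step 5: conclusion.** Let $q$ be the number of cyclic moves from the current candidate to $\lambda^*$, and put $W=(2c_1)^qr$. From one epoch to the next,
$$
W_{l+1}\le\tfrac12W_l+c\omega_l .
$$
For a complete epoch, this is Step 3. For rejection of a candidate other than $\lambda^*$, it follows from (9), because $q$ decreases by one. For rejection of $\lambda^*$, it is Step 4. For $r=0$, it follows from (9).

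Since $\sum_l\omega_l^2=\|w\|_{\mathcal L_2}^2$, we obtain
$$
\sum_lW_l^2\le c\big(\|\phi\|_\infty^2+\|w\|_{\mathcal L_2}^2\big).
$$
Each epoch has length between $\theta$ and $\tau$. On epoch $l$, the signals $x$, $x_h$ and $u$ are bounded by $c(W_l+\omega_l)$. This proves the gain bound. For $w=0$, we have $W_l\le2^{-l}W_0$, and time $t$ belongs to an epoch with $l\ge t/\tau-1$. This proves the exponential bound. $\square$
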